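# Optimal Control of Strongly Monotone Variational Inequalities over Arbitrary Closed Convex Sets: a Sharp Multiplier Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the control of a variational inequality on an arbitrary closed convex subset of a Hilbert space, with convex control constraints. Bergounioux and Dietrich obtained a strong optimality system by assuming that an auxiliary multifunction is lower semicontinuous. We prove a stronger system without this assumption, for locally Lipschitz, Gâteaux-differentiable data and a locally strongly monotone operator. For smoother data, a Gårding inequality and positivity on the closed span of the critical cone may replace monotonicity. We determine exactly the convex cones on which the adjoint inequality can always be imposed. For smooth data with a coercive linearization, the adjoint state can also be chosen as a weak limit of adjoint states of a prescribed smooth monotone regularization.

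**Keywords:** Variational Inequalities, Optimal Control, Exact Penalization, Regularization.

**AMS subject classification.** 49K27, 49J40, 90C33

**1. Introduction.** This paper deals with necessary conditions for the control of a variational inequality posed on a closed convex set $K$. For the obstacle problem without control constraints, Mignot and Puel [15] obtained the system now called strong stationarity: the adjoint state $q$ lies in the critical cone $C$, and the residual $\mu$ of the adjoint equation is nonnegative on $C$. This system may fail under control constraints [18], and three kinds of substitutes have been developed.

Barbu [2] regularizes the inequality and passes to the limit in the adjoint equations; see [1] for recent results on the obstacle problem. A second approach uses limiting normal cones and leads to various forms of M-stationarity [21, 16, 12, 19]. In finite dimension it has been refined by Benko and Gfrerer [3], by Gfrerer [10] and, for componentwise complementarity, by Harder [11].

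The third approach, due to Shi [17], Liu and Rubio [14], and Bergounioux and Dietrich [4], seeks explicit inequalities for a general $K$. Theorem 4.3 of [4] gives the sign of $\mu$ on the lower limit of a multifunction $\mathcal A$, which may reduce to a point. If $\mathcal A$ is lower semicontinuous, Corollary 4.1 of [4], the "strong variant", gives this sign on a whole face of $K$. That assumption can fail even for $K=\mathbb R^2_+$.

We prove the following results, under assumptions stated in Section 2.

- Under $(\mathcal H_1)$, which is weaker than the hypotheses of [4], the strong variant holds with no condition on $\mathcal A$. More generally, for each convex cone $D$ of *flat* directions, one can have $\mu\ge0$ on $D$ and $q\in\overline{C-D}$. Under $(\mathcal H_2)$, which allows nonmonotone operators, the same is true and $\langle\mu,q\rangle\ge0$ (Theorem 4.1).
- No other convex cone $D$ works for all data, and $\overline{C-D}$ cannot be replaced by a smaller closed convex cone containing $C$ (Theorem 3.1).
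- Under $(\mathcal H_3)$, the smooth coercive case, a single adjoint state satisfies both the strong variant and a limit system of Barbu's type (Theorem 4.2). In finite dimension it can be made to satisfy a further condition, which extends one of Harder's type to every closed convex set (Theorem 5.1).

Several tools are borrowed. Exact penalization is classical [6]. Multiplier rules attached to convex subcones of a tangent cone appear, in finite dimension, in [3]. Section 4.2 adapts the combination of a flow and a fixed point theorem behind the mean value inequality of Clarke and Ledyaev [7] (see also [13]), and it uses limits of smooth derivatives in the manner of Warga [20].

Section 2 sets the problem. Section 3 shows which systems cannot be expected, and Section 4 establishes the remaining ones. Section 5 treats examples, including inequalities of the second kind and the obstacle problem for a plate.

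**2. Setting the problem.** Consider

$$(\mathcal P)\qquad \min J(y,v),\qquad \langle T(y,v),z-y\rangle\ge0\quad\forall z\in K,\qquad y\in K,\ v\in U_{ad},$$

where

- $V$ is a real Hilbert space, with inner product $(\cdot,\cdot)$ and Riesz map $\Lambda:V\to V'$, and $U$ is a real Banach space;
- $K\subset V$ is closed and convex, and $U_{ad}\subset U$ is convex;
- $T:V\times U\to V'$ and $J:V\times U\to\mathbb R\cup\{+\infty\}$.

All cones contain $0$. We write $X^+$ for the set of continuous linear functionals that are nonnegative on $X$, and $P_X$ for the projection onto a closed convex set $X$.

Let $(y^*,v^*)$ be a local solution of $(\mathcal P)$. We set

$$\xi^*=T(y^*,v^*),\qquad (A,B)=(T'_y,T'_v)(y^*,v^*),\qquad (j,\ell)=(J'_y,J'_v)(y^*,v^*).$$

The face exposed by $\xi^*$ and the critical cone are

$$F=\{z\in K\mid\langle\xi^*,z-y^*\rangle=0\},\qquad C=\overline{\mathbb R_+(K-y^*)}\cap(\xi^*)^\perp .$$

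We also set $D_F=\overline{\mathbb R_+(F-y^*)}$, $V_0=\overline{C-C}$ and $U_0=\mathbb R_+(U_{ad}-v^*)$.

**2.1. Assumptions.** We use the following hypotheses.

$(\mathcal H_1)$ $J$ and $T$ are Lipschitz near $(y^*,v^*)$ and Gâteaux-differentiable at this point. There is $\nu>0$ such that

$$\langle T(y,v)-T(z,v),y-z\rangle\ge\nu\|y-z\|^2$$

for $y,z\in K$ near $y^*$ and $v\in U_{ad}$ near $v^*$.

$(\mathcal H_2)$ $J$ is Fréchet-differentiable at $(y^*,v^*)$ and $T$ is $\mathcal C^1$ near this point. Moreover $A=A_0+A_1$ with $A_0$ coercive and $A_1$ compact, and $\langle Ad,d\rangle>0$ for all $d\in V_0\setminus\{0\}$.

$(\mathcal H_3)$ $(\mathcal H_2)$ holds and $\langle Ad,d\rangle\ge\nu\|d\|^2$ on $V$ for some $\nu>0$.

REMARK 2.1. The hypotheses of [4, Theorem 4.3] imply $(\mathcal H_1)$. Indeed, a convex, lower semicontinuous, Gâteaux-differentiable $J$ is locally Lipschitz. Also, condition (4.15) of [4] implies strong monotonicity, by homogeneity and integration along segments. We do not assume convexity of $J$ or weak-strong continuity of $T$.

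LEMMA 2.1. *Assume $(\mathcal H_1)$ or $(\mathcal H_2)$. There is $c>0$ such that, for each $v\in U_{ad}$ near $v^*$, the variational inequality has a solution $y(v)$ with $\|y(v)-y^*\|\le c\|v-v^*\|$. Under $(\mathcal H_2)$, $A$ is coercive on $V_0$.*

*Proof.* Let $K_\rho=\{z\in K\mid\|z-y^*\|\le\rho\}$. We first show that, for some $\gamma,\rho>0$,

$$\langle T(z,v^*),z-y^*\rangle\ge\gamma\|z-y^*\|^2\qquad\forall z\in K_\rho .\tag{2.1}$$

This is immediate under $(\mathcal H_1)$. Under $(\mathcal H_2)$ we use the standard argument for Legendre forms [5]. The form $\langle Ae,e\rangle$ is weakly sequentially lower semicontinuous, and no sequence satisfies

$$\|e_k\|=1,\qquad e_k\rightharpoonup e\in V_0,\qquad\limsup\langle Ae_k,e_k\rangle\le0.\tag{2.2}$$

Indeed (2.2) gives $e=0$, hence $A_1e_k\to0$, which contradicts the coercivity of $A_0$. In particular $A$ is coercive on $V_0$.

If (2.1) fails, there are $y^*+t_ke_k\in K$ with $t_k\downarrow0$, $\|e_k\|=1$, $e_k\rightharpoonup e$ and

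$$t_k^{-1}\langle\xi^*,e_k\rangle+\langle Ae_k,e_k\rangle\le o(1).$$

The first term is nonnegative and bounded. Hence $e\in C$ and (2.2) holds, which is impossible.

Next we solve the inequality on $K_\rho$, for small $\rho$ and $v$ near $v^*$. Under $(\mathcal H_1)$ the operator is Lipschitz and strongly monotone there, so a solution exists. Under $(\mathcal H_2)$ these properties hold for $T(\cdot,v)-A_1$. For $x\in K_\rho$, let $\Theta(x)$ solve the inequality on $K_\rho$ with operator $y\mapsto T(y,v)-A_1y+A_1x$. Then $\|\Theta(x)-\Theta(x')\|\le c'\|A_1(x-x')\|$, so Schauder's theorem gives a fixed point of $\Theta$, which is a solution.

In both cases the solution $y$ satisfies $\langle T(y,v),y-y^*\rangle\le0$. By (2.1),

$$\gamma\|y-y^*\|\le\|T(y,v^*)-T(y,v)\|=O(\|v-v^*\|).$$

Thus $\|y-y^*\|<\rho$ for $v$ near $v^*$. By convexity, $y$ solves the inequality on $K$. ■

**2.2. Reformulation of the variational inequality.** We use the classical gap function, of which the function $h_\alpha$ of [4] is a regularization:

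$$g(z,\zeta)=\sup_{x\in K}\langle\zeta,z-x\rangle\in[0,+\infty],\qquad z\in K,\ \zeta\in V'.$$

The state inequality reads $g(y,T(y,v))=0$. For $y,z\in K$, the definition gives

$$g(y,\xi)=0\quad\Longrightarrow\quad\langle\xi-\zeta,y-z\rangle\le g(z,\zeta).\tag{2.3}$$

DEFINITION 2.1. *A vector $d\in V$ is flat along a sequence $t_k\downarrow0$ if there are $z_k\in K$ with*

$$\frac{z_k-y^*}{t_k}\to d,\qquad\langle\xi^*,z_k-y^*\rangle=o(t_k^2).$$

*It is flat if it is flat along some sequence.*

Flat vectors belong to $C$. They are the directions in which $K$ has no curvature relative to $\xi^*$; compare with extended polyhedricity in [5]. They need not belong to $D_F$. For $K=\{y\in\mathbb R^2\mid y_2\ge y_1^4\}$, $y^*=0$ and $\xi^*=(0,1)$, we have $F=\{0\}$, whereas all of $\mathbb R\times\{0\}$ is flat.

LEMMA 2.2. *i. The elements of $D_F$ are flat along every sequence.*

*ii. Let $d$ be flat along $(t_k)$ and let $\eta\in C^+$. There are $z_k\in K$ and $\zeta_k\in V'$ with*

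$$\frac{z_k-y^*}{t_k}\to d,\qquad\frac{\zeta_k-\xi^*}{t_k}\to\eta,\qquad\frac{g(z_k,\zeta_k)}{t_k^2}\to\langle\eta,d\rangle.\tag{2.4}$$

*Proof.* If $X$ is convex, $x\in X$ and $e\in\overline{\mathbb R_+(X-x)}$, then $\operatorname{dist}(x+te,X)=o(t)$. Taking $X=F$ gives i.

The cone $N=(K-y^*)^+$ contains $\xi^*$, and

$$C^+=\overline{N+\mathbb R\xi^*}=\overline{\mathbb R_+(N-\xi^*)}.$$

So there are $\zeta_k\in N$ with $(\zeta_k-\xi^*)/t_k\to\eta$. With $z_k$ as in Definition 2.1,

$$g(z_k,\zeta_k)=\langle\zeta_k,z_k-y^*\rangle=o(t_k^2)+\langle\zeta_k-\xi^*,z_k-y^*\rangle.\qquad■$$

**3. Limitations on multiplier rules.** Given a convex cone $D\subset V$ and a closed convex cone $M\supset C$, consider the system

$$\langle\ell-B^*q^*,u-v^*\rangle\ge0\qquad\forall u\in U_{ad},\tag{3.1a}$$

$$\langle j-A^*q^*,d\rangle\ge0\qquad\forall d\in D,\tag{3.1b}$$

$$q^*\in M.\tag{3.1c}$$

Strong stationarity is the case $D=M=C$. The strong variant of [4] is the case $D=D_F$, $M=(\xi^*)^\perp$.

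Keeping $K$, $y^*$ and $\xi^*$ fixed, we call *test problem* an instance of $(\mathcal P)$ with $U=\mathbb R$, $U_{ad}=[0,\delta]$,

$$T(y,v)=\xi^*+\Lambda(y-y^*)+vb,\qquad J(y,v)=\langle j,y-y^*\rangle+\ell v+\|y-y^*\|^2+v^2,$$

whose unique solution is $(y^*,0)$. Here $b,j\in V'$, $\ell\in\mathbb R$ and $\delta>0$ may vary. Test problems satisfy all three assumptions of Section 2.1.

THEOREM 3.1. *If (3.1) has a solution for every test problem, then all elements of $D$ are flat and $M\supset\overline{C-D}$.*

*Proof.* Identify $V'$ with $V$. Let $d\in D$ and $\eta\in M^+$ satisfy $(\eta,d)\ge0$. We show that $d$ is flat and $(\eta,d)=0$.

Take $b=\eta-d$. The state associated with a control $t>0$ is $P_K(y^*-\xi^*-tb)$, which we write as $y^*+td_t$. Testing its inequality with $y^*$ gives

$$0\le(\xi^*,d_t)\le-t\,(d_t+b,d_t).\tag{3.2}$$

Put $m_t=d_t+b/2$ and $m=d+b/2$. Then

$$\|m_t\|^2\le\tfrac14\|b\|^2,\qquad\|m\|^2=\tfrac14\|b\|^2+(\eta,d).$$

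We claim that $\limsup_{t\downarrow0}(m,d_t)\ge(m,d)$. Otherwise there are $\ell<(m,d)$ and $\delta>0$ with $(m,d_t)\le\ell$ for $0<t\le\delta$. With $j=-m$, these data define a test problem. A solution of (3.1) then satisfies

$$\ell-(b,q^*)\ge0,\qquad-(m+q^*,d)\ge0,\qquad(\eta,q^*)\ge0.$$

Adding these gives $\ell\ge(m,d)$, a contradiction.

By the claim, $\limsup(m,m_t)\ge\|m\|^2$. Therefore

$$\liminf_{t\downarrow0}\|d_t-d\|^2=\liminf_{t\downarrow0}\|m_t-m\|^2\le\tfrac14\|b\|^2-\|m\|^2=-(\eta,d).$$

So $(\eta,d)=0$ and $d_{t_k}\to d$ for some $t_k\downarrow0$. Then $(d_{t_k}+b,d_{t_k})\to0$, and (3.2) shows that $d$ is flat.

Taking $\eta=0$ shows that every $d\in D$ is flat, so $D\subset C$. Since $M^+\subset C^+$, the argument now applies to every $(d,\eta)\in D\times M^+$ and gives $(\eta,d)=0$. Hence $-D\subset M^{++}=M$. ■

**4. The penalty method.** We now show that the necessary conditions of Theorem 3.1 are sufficient. We use the minimax theorem [9] in the following form. Let $Q$ be weakly compact and convex, and let $X$ be convex, both nonempty. If $\mathcal L:Q\times X\to\mathbb R$ is affine in each variable and weakly continuous in the first, then $\max_Q\inf_X\mathcal L=\inf_X\max_Q\mathcal L$.

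**4.1. Exact penalization of $(\mathcal P)$.** Define

$$Q=\{q\in V\mid\|q\|\le L_J/\nu\}\quad\text{under }(\mathcal H_1),$$

$$Q=\{q\in V_0\mid\langle j-A^*q,q\rangle\ge0\}\quad\text{under }(\mathcal H_2),$$

where $L_J$ is a local Lipschitz constant of $J$. If both assumptions hold, either choice may be used. The set $Q$ is nonempty, convex and weakly compact; in the second case this follows from Lemma 2.1. Its support function serves as an exact penalty for the linearized state relation.

PROPOSITION 4.1. *Assume $(\mathcal H_1)$ or $(\mathcal H_2)$. Let $d$ be flat, let $\eta\in C^+$ satisfy $\langle\eta,d\rangle=0$, and let $h\in U_0$. With $r=Ad+Bh-\eta$,*

$$\langle j,d\rangle+\langle\ell,h\rangle+\max_{q\in Q}\langle-r,q\rangle\ge0.\tag{4.1}$$

*Proof.* Take $t_k,z_k,\zeta_k$ as in (2.4). For large $k$ put

$$v_k=v^*+t_kh\in U_{ad},\qquad y_k=y(v_k),\qquad e_k=(y_k-z_k)/t_k.$$

By Lemma 2.1, $(e_k)$ is bounded and $J(y_k,v_k)\ge J(y^*,v^*)$. By (2.3),

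$$t_k^{-1}\langle T(y_k,v_k)-\zeta_k,e_k\rangle\le o(1).\tag{4.2}$$

- **Case 1: $(\mathcal H_1)$.** The Lipschitz property and Gâteaux-differentiability give $(T(z_k,v_k)-\zeta_k)/t_k\to r$. Strong monotonicity and (4.2) yield $\nu\|e_k\|^2\le\|r\|\|e_k\|+o(1)$, so $\limsup\|e_k\|\le\|r\|/\nu$. Now

$$0\le J(y_k,v_k)-J(y^*,v^*)\le J(z_k,v_k)-J(y^*,v^*)+L_Jt_k\|e_k\|.$$

Dividing by $t_k$ and passing to the limit gives (4.1).

- **Case 2: $(\mathcal H_2)$.** We may assume $e_k\rightharpoonup e$, so that $(y_k-y^*)/t_k\rightharpoonup d+e$. Since

$$0\le\langle\xi^*,y_k-y^*\rangle\le\langle\xi^*-T(y_k,v_k),y_k-y^*\rangle=O(t_k^2),$$

we have $d+e\in C$, hence $e\in V_0$. Optimality gives

$$\langle j,d+e\rangle+\langle\ell,h\rangle\ge0.\tag{4.3}$$

Moreover $T(y_k,v_k)-\zeta_k=t_k(Ae_k+r)+o(t_k)$. So (4.2) and weak lower semicontinuity give $\langle Ae+r,e\rangle\le0$.

Equip $V_0$ with the inner product $a(x,x')=\frac12(\langle Ax,x'\rangle+\langle Ax',x\rangle)$ and its norm $|\cdot|$. Let $\hat\jmath,\hat r\in V_0$ represent the restrictions of $j/2$ and $r/2$. The last inequality reads $|e+\hat r|\le|\hat r|$, and $Q=\{q\in V_0\mid|q-\hat\jmath|\le|\hat\jmath|\}$. Hence

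$$\langle j,e\rangle\le2|\hat\jmath||\hat r|-2a(\hat\jmath,\hat r)=\max_{q\in Q}\langle-r,q\rangle.$$

Together with (4.3), this proves (4.1). ■

THEOREM 4.1. *Assume $(\mathcal H_1)$ or $(\mathcal H_2)$, and let $D$ be a convex cone of flat vectors. There exists $q^*\in V$ such that*

$$\langle\ell-B^*q^*,u-v^*\rangle\ge0\qquad\forall u\in U_{ad},\tag{4.4a}$$

$$\langle j-A^*q^*,d\rangle\ge0\qquad\forall d\in D,\tag{4.4b}$$

$$q^*\in\overline{C-D}.\tag{4.4c}$$

*Under $(\mathcal H_2)$, $q^*$ can be chosen so that, in addition,*

$$\langle j-A^*q^*,q^*\rangle\ge0.\tag{4.4d}$$

*Proof.* Let $E=C^+\cap D^\perp$. Since $D\subset C$, we have $E=(C-D)^+$. For $q\in Q$ and $(d,\eta,h)\in D\times E\times U_0$, set

$$\mathcal L(q;d,\eta,h)=\langle j-A^*q,d\rangle+\langle\eta,q\rangle+\langle\ell-B^*q,h\rangle.$$

Proposition 4.1 says that $\max_Q\mathcal L\ge0$ for each $(d,\eta,h)$. By the minimax theorem, some $q^*\in Q$ satisfies $\mathcal L(q^*;\cdot)\ge0$ on $D\times E\times U_0$. Setting two of the three variables to zero gives (4.4a), (4.4b) and $q^*\in E^+=\overline{C-D}$. Under $(\mathcal H_2)$, (4.4d) follows from $q^*\in Q$. ■

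The choice $D=D_F$, allowed by Lemma 2.2, removes the lower semicontinuity assumption from [4, Corollary 4.1].

COROLLARY 4.1 [Strong Variant]. *Under $(\mathcal H_1)$ or $(\mathcal H_2)$, there is $q^*\in\overline{C-D_F}$ satisfying (4.4a), $\langle\xi^*,q^*\rangle=0$, and*

$$\langle j-A^*q^*,z-y^*\rangle\ge0\qquad\text{for all }z\in K\text{ with }\langle\xi^*,z-y^*\rangle=0.$$

Theorems 3.1 and 4.1 together give a characterization.

COROLLARY 4.2. *Fix $K,y^*,\xi^*$, a convex cone $D$ and a closed convex cone $M\supset C$. System (3.1) is a necessary condition for all problems satisfying $(\mathcal H_1)$ or $(\mathcal H_2)$ with these $K,y^*,\xi^*$ if and only if $D$ consists of flat vectors and $M\supset\overline{C-D}$.*

REMARK 4.1. The choice $D=\{0\}$ gives $q^*\in C$. If $K$ is polyhedric, then $D_F=C$, and the choice $D=C$ gives $j-A^*q^*\in C^+$. These are the two parts of the Mignot–Puel system reported as lost in [4, Section 5.3]. Each remains valid under arbitrary convex control constraints, though in general with different adjoint states.

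**4.2. Regularization and passage to the limit.** In this subsection we assume $(\mathcal H_3)$ and identify $V'$ with $V$.

DEFINITION 4.1. *A regularization is a sequence of monotone, Gâteaux-differentiable maps $\beta_n:V\to V$ such that*

- *$y\mapsto\beta_n'(y)z$ is continuous for every $z\in V$;*
- *whenever $y\in K$ and $g(y,\xi)=0$, there are $y_n\to y$ with $\beta_n(y_n)\to-\xi$.*

REMARK 4.2. i. Let $\beta$ be monotone, have the above smoothness, and vanish exactly on $K$. Then $\beta_n=n\beta$ is a regularization. Indeed, let $y_n$ solve $y_n-y+\xi+n\beta(y_n)=0$. Then $\|y_n-y\|^2\le-(\xi,y_n-y)$, so $(y_n)$ is bounded and $\beta(y_n)\to0$. By maximal monotonicity its weak cluster points lie in $K$. The same inequality then gives $y_n\to y$, hence $n\beta(y_n)\to-\xi$.

ii. If $V$ is separable, every $K$ has a regularization. With a nondegenerate Gaussian measure $\gamma$, take

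$$\beta_n(y)=n\int(I-P_K)(y+n^{-2}x)\,d\gamma(x).$$

The Cameron–Martin formula gives continuous directional derivatives along a dense subspace, and the Lipschitz bound extends this to all directions. For $y_n=y-\xi/n$ we have $\beta_n(y_n)=-\xi+O(1/n)$.

THEOREM 4.2. *Assume $(\mathcal H_3)$ and let $(\beta_n)$ be a regularization. Let $D$ be a convex cone whose elements are flat along one common sequence $(t_k)$, for instance $D=D_F$. There exist $q^*$ satisfying (4.4a)–(4.4d), integers $n_k\to\infty$, and $y_k,q_k\in V$ such that*

$$y_k\to y^*,\qquad\beta_{n_k}(y_k)\to-\xi^*,\qquad A^*q_k+\beta_{n_k}'(y_k)^*q_k=j,\qquad q_k\rightharpoonup q^*.\tag{4.5}$$

Unlike in [2], the $y_k$ are not claimed to be optimal states of regularized problems. They solve the regularized state equation up to a residual that tends to zero. The minimax theorem does not apply directly to (4.5), which is not a convex condition on $q^*$. We first need some notation and two lemmas.

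For $w\in V$, let $S(w)\in K$ and $S_n(w)\in V$ be the respective solutions $y$ of

$$g\big(y,\xi^*+A(y-y^*)-w\big)=0,\qquad\xi^*+A(y-y^*)+\beta_n(y)=w.$$

By strong monotonicity these maps are well defined and $1/\nu$-Lipschitz, and $S(0)=y^*$. Given $w$, Definition 4.1 provides $y_n\to S(w)$ with $y_n=S_n(w_n)$ and $w_n\to w$. Hence $S_n\to S$ pointwise, and so uniformly on compact sets.

Let $G_n(w)=(A+\beta_n'(S_n(w)))^{-1}$, so that $\|G_n(w)\|\le1/\nu$. The point $S_n(w)+tG_n(w)z$ solves the regularized equation with right-hand side $w+tz+o(t)$. Thus $G_n(w)$ is the Gâteaux derivative of $S_n$ at $w$. The identity

$$G_n(w')z-G_n(w)z=G_n(w')\big[\beta_n'(S_n(w))-\beta_n'(S_n(w'))\big]G_n(w)z$$

shows that $S_n$ is $\mathcal C^1$ on finite-dimensional subspaces.

Put $\kappa=\|j\|/\nu$ and

$$\mathcal R_m=\{G_n(w)^*j\mid n\ge m,\ \|w\|\le1/m\},\qquad\mathcal R=\bigcap_m\overline{\mathcal R_m}^{\,\rm weak},$$

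$$P=\{q\in V\mid\|q\|\le\kappa,\ \langle\ell-B^*q,h\rangle\ge0\ \ \forall h\in U_0\}.$$

Both $\mathcal R$ and $P$ are weakly compact, and $P$ is convex.

Every $q^*\in\mathcal R$ satisfies (4.5). To see this, choose inductively $q_k\in\mathcal R_k$ with $|(q_k-q^*,q_i-q^*)|\le1/k$ for $i<k$. This bounded sequence converges weakly to $q^*$. Write $q_k=G_{n_k}(w_k)^*j$ with $n_k\ge k$ and $\|w_k\|\le1/k$, and take $y_k=S_{n_k}(w_k)$. Moreover

$$(j-A^*q_k,q_k)=(\beta_{n_k}'(y_k)q_k,q_k)\ge0,$$

so $q^*$ also satisfies (4.4d), by weak lower semicontinuity.

Finally, the functions $f_k(w)=(j,S(t_kw)-y^*)/t_k$ are $\kappa$-Lipschitz and vanish at $0$. By Tychonoff's theorem, $(f_k)$ has a cluster point $f$ for pointwise convergence. The function $f$ is $\kappa$-Lipschitz and lies between $\liminf f_k$ and $\limsup f_k$. On each compact set it is the uniform limit of a subsequence of $(f_k)$.

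LEMMA 4.1. *i. For each $w\in V$ there is $q\in P$ with $(w,q)\le f(w)$.*

*ii. For $d\in D$ and $\eta\in C^+$, we have $f(Ad-\eta)\le(j,d)+\|j\|\sqrt{(\eta,d)/\nu}$.*

*Proof.* i. Let $h\in U_0$. By Lemma 2.1 and the differentiability of $T$, we have $y(v^*+th)=S(-tBh+o(t))$. Optimality gives $f(-Bh)+\langle\ell,h\rangle\ge0$. Consequently

$$\max_{\|q\|\le\kappa}\big[f(w)+\langle\ell,h\rangle-(w+Bh,q)\big]=f(w)+\kappa\|w+Bh\|+\langle\ell,h\rangle\ge0.$$

By the minimax theorem, a single $q$ makes the bracket nonnegative for all $h\in U_0$. Since $U_0$ is a cone, $q\in P$ and $(w,q)\le f(w)$.

ii. Take $z_k,\zeta_k$ as in (2.4) and set $w_k=A(z_k-y^*)-(\zeta_k-\xi^*)$. Then $y=S(w_k)$ satisfies $g(y,\zeta_k+A(y-z_k))=0$. By (2.3),

$$\nu\|S(w_k)-z_k\|^2\le g(z_k,\zeta_k).$$

Since $w_k/t_k\to Ad-\eta$, the assertion follows from (2.4). ■

LEMMA 4.2. *Let $\pi$ be the orthogonal projection onto a finite-dimensional subspace $W$, and let $\omega:\pi P\to W$ be continuous. There exist $q\in P$ and $\hat q\in\mathcal R$ with*

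$$\|\pi(q-\hat q)\|^2\le f(\omega(\pi q))-(\omega(\pi q),q).\tag{4.6}$$

*Proof.* Let $X\subset W$ be the closed ball with center $0$ and radius $\rho=2\kappa+\max\|\omega\|$, and fix $m$. Choose $k$ such that $t_k\rho\le1/m$ and $|f_k-f|\le1/m$ on $X$. Then choose $n\ge m$ such that

$$\phi(w)=(j,S_n(t_kw)-y^*)/t_k,\qquad w\in W,$$

satisfies $|\phi-f_k|\le1/m$ on $X$. This function is $\mathcal C^1$ and $\kappa$-Lipschitz, and $\nabla\phi(X)\subset\pi\mathcal R_m$. Mollifying it gives a smooth $\kappa$-Lipschitz function $\chi$ on $W$ with

$$|\chi-f|\le3/m,\qquad\operatorname{dist}(\nabla\chi,\pi\mathcal R_m)<1/m\qquad\text{on }X.$$

For $p\in\pi P$, let $w_p$ solve

$$\dot w_p(s)=p-\nabla\chi(w_p(s)),\qquad w_p(0)=\omega(p).$$

Then $w_p([0,1])\subset X$, and $w_p(1)$ depends continuously on $p$. By Brouwer's theorem, the map $p\mapsto P_{\pi P}(p-w_p(1))$ has a fixed point $p_m$. Write $w=w_{p_m}$. The point $p_m$ minimizes $(w(1),\cdot)$ over $\pi P$, so Lemma 4.1 i gives $(w(1),p_m)\le f(w(1))$. Therefore

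$$\begin{aligned}\int_0^1\|p_m-\nabla\chi(w(s))\|^2ds&=\big[\chi(w(0))-(w(0),p_m)\big]-\big[\chi(w(1))-(w(1),p_m)\big]\\&\le f(\omega(p_m))-(\omega(p_m),p_m)+6/m.\end{aligned}$$

Hence there is $\hat q_m\in\mathcal R_m$ with

$$\|p_m-\pi\hat q_m\|\le\frac1m+\Big(f(\omega(p_m))-(\omega(p_m),p_m)+\frac6m\Big)^{1/2}.$$

Along a subsequence, $p_m\to\pi q$ for some $q\in P$, and $\hat q_m\rightharpoonup\hat q\in\mathcal R$. Passing to the limit gives (4.6). ■

*Proof of Theorem 4.2.* Let $E=C^+\cap D^\perp$. Take finitely many pairs $(d_i,\eta_i)\in D\times E$ and a finite-dimensional subspace $W$ containing the vectors $w_i=Ad_i-\eta_i$. Set

$$\theta_i(p)=\max\{0,(w_i,p)-(j,d_i)\},\qquad\omega(p)=\sum_i\theta_i(p)w_i.$$

Since $\sum_i\theta_i(p)(d_i,\eta_i)\in D\times E$, Lemma 4.1 ii gives

$$f(\omega(p))-(\omega(p),p)\le-\sum_i\theta_i(p)^2.$$

Lemma 4.2 thus provides $(q,\hat q)\in P\times\mathcal R$ with

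$$q-\hat q\in W^\perp,\qquad(j-A^*q,d_i)+(\eta_i,q)\ge0\quad\text{for all }i.$$

As the pairs and $W$ vary, these conditions define weakly closed subsets of $P\times\mathcal R$ with the finite intersection property. A common point has the form $(q^*,q^*)$, with $q^*\in P\cap\mathcal R$ and

$$(j-A^*q^*,d)+(\eta,q^*)\ge0\qquad\forall(d,\eta)\in D\times E.$$

This gives (4.4b) and (4.4c). Membership in $P$ gives (4.4a), and membership in $\mathcal R$ gives (4.4d) and (4.5). ■

**5. Applications and Examples.** We write $\mu^*=j-A^*q^*$.

**5.1. Comparison with the results of Bergounioux and Dietrich.** The multifunction of [4] is

$$\mathcal A(y,v)=\{z\in K\mid\langle\alpha T(y,v)+\Lambda(y_K-y),z-y\rangle\le0\},$$

where $\alpha>0$ and $y_K=P_K(y-\alpha\Lambda^{-1}T(y,v))$. Take $V=U=U_{ad}=\mathbb R^2$, $K=\mathbb R^2_+$ and $T(y,v)=y-v+(0,1)$. Then

$$\mathcal A(0,0)=\mathbb R_+\times\{0\},\qquad\mathcal A\big(0,(-\varepsilon,0)\big)=\{0\}\quad\text{for }\varepsilon>0.$$

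So $\mathcal A$ is not lower semicontinuous at the origin, although $K$ has interior points and $T(0,0)\ne0$. The proof of [4, Theorem 5.1] deduces lower semicontinuity from these two properties, and therefore has a gap. The statement of that theorem follows from Corollary 4.1.

Now take $J(y,v)=-y_1+\|y\|^2+\|v\|^2$. At the origin, (4.4a) forces $q^*=0$, so $\mu^*=(-1,0)$. The system of [4, Theorem 4.3] holds, and so does M-stationarity, recalled below. Corollary 4.1 requires $\mu_1^*\ge0$, and thus detects that the origin is not optimal.

**5.2. The finite-dimensional case.** Here Lemma 4.2 gives more.

THEOREM 5.1. *Assume $(\mathcal H_3)$ and $\dim V<\infty$. In Theorem 4.2 with $D=D_F$, one can choose $q^*$ so that there are $\mu_k\to\mu^*$, $p_k\to q^*$ and $d_k\in D_F$ with*

$$\mu_k\in D_F^+,\qquad(\mu_k,d_k)=0,\qquad p_k+d_k\in C.\tag{5.1}$$

*Proof.* Fix $k\ge1$. For $q\in P$ define

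$$\mu=j-A^*q,\qquad d=P_{D_F}(-\mu),\qquad\eta=P_{C^+}(-q-kd),\qquad\omega(q)=Ad-\eta.$$

The characterization of projections onto cones gives

$$\mu+d\in D_F^+,\qquad(\mu+d,d)=0,\qquad q+\eta+kd\in C,\qquad(q+\eta+kd,\eta)=0.$$

By Lemma 4.1 ii,

$$\begin{aligned}f(\omega(q))-(\omega(q),q)&\le-\|d\|^2-\|\eta\|^2-k(\eta,d)+\|j\|\sqrt{(\eta,d)/\nu}\\&\le-\|d\|^2-\|\eta\|^2+\frac{\|j\|^2}{4\nu k}.\end{aligned}$$

Lemma 4.2 with $W=V$ yields $q\in P$, depending on $k$, such that

$$\operatorname{dist}(q,\mathcal R)^2+\|d\|^2+\|\eta\|^2\le\frac{\|j\|^2}{4\nu k}.$$

Then $\mu_k=\mu+d$, $p_k=q+\eta$ and $d_k=kd$ satisfy (5.1). Along a subsequence, $p_k\to q^*\in P\cap\mathcal R$ and $\mu_k\to\mu^*$. Finally, (5.1) implies (4.4b) and (4.4c) in the limit. ■

*Polyhedra.* If $K$ is a polyhedron, then $D_F=C$. The cones $C+\mathbb Rd$ with $d\in C$ are closed and finite in number. So (5.1) gives some $d\in C$ with

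$$q^*\in C+\mathbb Rd,\qquad\mu^*\in(C+\mathbb Rd)^+.$$

By the normal cone formula of [8], M-stationarity consists of (4.4a) together with $q^*\in F_1-F_2$ and $\mu^*\in(F_1-F_2)^+$, for some faces $F_2\subset F_1$ of $C$. Thus one can always take $F_1=C$. For the orthant, this says that $\mu_i^*\ge0$ and $\mu_i^*q_i^*\ge0$ at all biactive indices, a condition of the kind found by Harder [11].

*Semidefinite matrices.* Let $K$ be the cone of positive semidefinite matrices. Let $\Pi$ be the orthogonal projector onto $\ker y^*\cap\ker\xi^*$, and write $\tilde x=\Pi x\Pi$. Then $D_F=\{d\mid d\xi^*=0,\ \tilde d\succeq0\}$, and $\tilde d\succeq0$ for every $d\in C$. Since $\pm(d_k-\tilde d_k)\in D_F$, (5.1) gives $\tilde\mu_k\succeq0$, $\tilde\mu_k\tilde d_k=0$ and $\tilde p_k+\tilde d_k\succeq0$. In the limit,

$$\tilde\mu^*\succeq0,\qquad\tilde\mu^*\,\tilde q^*\,\tilde\mu^*\succeq0.$$

**5.3. Inequalities of the second kind.** Let $\varphi:V\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. Replace the state inequality by $-T(y,v)\in\partial\varphi(y)$.

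COROLLARY 5.1. *Let $(y^*,v^*)$ be a local solution of this problem. Assume that $J$ is Fréchet-differentiable there, $T$ is $\mathcal C^1$ nearby and $A$ is coercive. There is $q^*$ satisfying (4.4a), (4.4d) and*

$$\langle\mu^*,z-y^*\rangle\ge0\qquad\text{whenever }-\xi^*\in\partial\varphi(z).$$

*Proof.* Consider the inequality on $\operatorname{epi}\varphi\subset V\times\mathbb R$ with operator $(T(y,v),1)$. Its solutions are the points $(y,\varphi(y))$ with $-T(y,v)\in\partial\varphi(y)$. The linearized operator $(d,\sigma)\mapsto(Ad,0)$ is a rank-one perturbation of a coercive operator. It is positive definite on the hyperplane $\langle\xi^*,d\rangle+\sigma=0$, which contains the critical cone. So $(\mathcal H_2)$ holds. The exposed face is $\{(z,\varphi(z))\mid-\xi^*\in\partial\varphi(z)\}$, and Theorem 4.1 with $D=D_F$ gives the result. ■

**5.4. The obstacle problem for a clamped plate.** Let $\Omega\subset\mathbb R^N$ be bounded and open, with $N\le3$. Take $V=H_0^2(\Omega)\subset C(\overline\Omega)$, $U=L^2(\Omega)$ and

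$$T(y,v)=\Delta^2y-v-f_0,\qquad K=\{y\in V\mid y\ge\psi\},$$

where $f_0\in V'$, $\psi\in C(\overline\Omega)$ and $\psi<0$ on $\partial\Omega$. The contact set $Z=\{y^*=\psi\}$ is compact in $\Omega$, and $\xi^*$ is a nonnegative measure whose support $Z_s$ lies in $Z$.

The set $K$ need not be polyhedric. For instance, let $N=1$, $\psi$ be smooth, $Z=\{0\}$ and $\xi^*=\delta_0$. Then $C=\{d\mid d(0)=0\}$, whereas every $d\in D_F$ also satisfies $d'(0)=0$.

THEOREM 5.2. *Let $U_{ad}$ be convex, and let $J$ be Fréchet-differentiable at the local solution $(y^*,v^*)$. There exist $q^*\in H_0^2(\Omega)$ and $\mu^*\in H^{-2}(\Omega)$ such that*

$$\Delta^2q^*+\mu^*=j,\qquad(\ell+q^*,u-v^*)_{L^2}\ge0\quad\forall u\in U_{ad},$$

*and*

*i. $q^*=0$ on $Z_s$, and $\operatorname{supp}\mu^*\subset Z$;*

*ii. $\langle\mu^*,\phi q^*\rangle\ge0$ for all nonnegative $\phi\in C_c^\infty(\mathbb R^N)$;*

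*iii. the restriction of $\mu^*$ to $\Omega\setminus Z_s$ is a nonnegative Radon measure, and $q^*\ge0$ on its support.*

*Proof.* Apply Theorem 4.2 with $D=D_F$ and $\beta_n(y)=-n(\psi-y)_+^2\in V'$, which is a regularization by Remark 4.2 i.

Elements of $C$ are nonnegative on $Z$ and have zero $\xi^*$-integral, so they vanish on $Z_s$. By (4.4c), so does $q^*$. Since $D_F$ contains the subspace $C_c^\infty(\Omega\setminus Z)$, (4.4b) completes the proof of i.

By (4.5), $j-\Delta^2q_k=c_kq_k$ with $c_k=2n_k(\psi-y_k)_+\ge0$. Testing with $\phi q_k$ gives

$$\langle j,\phi q_k\rangle\ge\int_\Omega\phi|\Delta q_k|^2\,dx+\int_\Omega\Delta q_k\,(2\nabla\phi\cdot\nabla q_k+q_k\Delta\phi)\,dx.$$

The first integral is weakly lower semicontinuous. The second converges, because $q_k\to q^*$ in $H_0^1(\Omega)$. This proves ii.

Let $0\le\phi\in C_c^\infty(\Omega\setminus Z_s)$. Then $y^*+\phi\in F$, so $\langle\mu^*,\phi\rangle\ge0$. Hence $\mu^*$ is a nonnegative Radon measure on $\Omega\setminus Z_s$. Mollifications of $\phi q^*$ converge both in $H^2$ and uniformly, so

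$$\int\phi q^*\,d\mu^*=\langle\mu^*,\phi q^*\rangle\ge0.$$

Thus $q^*\ge0$ almost everywhere for this measure, and everywhere on its support by continuity. ■

The proof of iii uses (4.4b) and (4.5) for the same adjoint state, which is exactly what Theorem 4.2 provides.
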